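\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Gs}{\mathbf G^*}
\newcommand{\dd}{\,\mathrm d}

\title{Constant-Factor Guarantees for Multi-Marginal Couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coupling-based diagnostics for Markov chain Monte Carlo work best when the coupled chains merge quickly. Phan, Flamich, Khisti and Asoodeh measure one step of progress by $\Gs$, the least expected number of distinct values in a coupling of $C$ distributions. Their lower and upper bounds can differ by a factor of order $C$. Other known results place $\Gs$ between $M$ and $(1+\ln C)M$, where $M$ is the integral of the pointwise maximum of the densities. We prove three upper bounds whose loss does not depend on $C$. For every family, $\Gs\le(C+2M)/3$. This determines the optimal number of merges within a factor $3/2$, and equality can occur. For families within two-sided R\'enyi divergence $\Delta$ of one reference measure, $\Gs\le M+2+(\Delta+\frac12)e^\Delta$, and the leading error term is optimal. For Gaussian or multivariate Student-$t$ laws with a common shape and arbitrary centers, $\Gs\le9M-1$ in every dimension, whereas Poisson matching can lose an unbounded factor. Constant-factor bounds for Metropolis--Hastings kernels with arbitrary targets follow.
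\end{abstract}

\section{Introduction}

Markov chain Monte Carlo approximates a target distribution by simulating a chain, and its user must decide when the chain has run long enough. Couplings make this question observable. Copies of the chain start at different states and share their randomness, and the time they need to merge controls the distance to stationarity \cite{johnson,biswas}. For two chains, a maximal coupling gives the largest chance of meeting at the next step \cite{wang}. For many chains, it is much less clear how well one step can do.

Phan, Flamich, Khisti and Asoodeh \cite{phan} made this question precise by minimizing the expected number of distinct values in a coupling of $C$ distributions. Their main theorem bounds the optimum $\Gs$ from below by hockey-stick divergences and from above by pairwise total variation distances. These bounds need not determine its order of magnitude. For some Gaussian families the first stays bounded while the second is linear in $C$.

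A better comparison is available through the integral $M$ of the largest density. On finite alphabets, Makur and Singh \cite{ms1} showed that $\Gs\ge M$, and a rounding scheme of Ma \cite{ma} gives $\Gs\le(1+\ln C)M$. The logarithm is necessary in the worst case, but this estimate leaves two gaps. It says nothing once $M$ is a constant fraction of $C$, which is the situation for Metropolis--Hastings chains that reject often. It also does not say whether the logarithm is needed for the kernels used in practice. We address both gaps. Our contributions are:
\begin{enumerate}
\item In Section~\ref{sec:sparse}, we construct a coupling of arbitrary marginals that achieves at least two thirds of the optimal expected number of merges. It keeps the pairwise guarantee of Poisson matching.
\item In Section~\ref{sec:anchors}, we show that $M$ approximates $\Gs$ within an additive constant for families of bounded R\'enyi radius. For Gaussian and Student-$t$ location families it does so within a factor $9$, with no restriction on their spread or dimension.
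\item In Section~\ref{sec:mh}, we apply these bounds to Metropolis--Hastings kernels. In Section~\ref{sec:examples}, we show that the first two bounds are sharp and separate them from earlier guarantees.
\end{enumerate}

\section{Bounds for Multi-Marginal Coupling}

\paragraph{Problem setup.}
Let $P^1,\dots,P^C$ be Borel probability measures on a Polish space $\mathcal X$, with densities $p_i$ relative to a common $\sigma$-finite measure. We omit this measure from integrals. For a coupling $(X^1,\dots,X^C)$, put
\[
G=|\{X^1,\dots,X^C\}|,\qquad \Gs=\inf_{\text{couplings}}\E[G].
\]
We call $C-G$ the number of \emph{merges}. Write $d_{ij}=d_{\mathrm{TV}}(P^i,P^j)$. Theorem 2.1 of \cite{phan} states that $L_0\le\Gs\le U_0$, where $\rho$ ranges over permutations and
\[
L_0=1+\max_\rho\sum_{k=1}^{C-1}\int\Bigl(p_{\rho(k)}-\sum_{j>k}p_{\rho(j)}\Bigr)_+,\qquad
U_0=\frac12+\frac12\sqrt{1+8\sum_{i<j}\frac{2d_{ij}}{1+d_{ij}}}.
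\]
Our bounds use the envelope of the densities and its mass,
\[
p^*=\max_i p_i,\qquad M=\int p^*\in[1,C].
\]
The R\'enyi divergence of order two is $D_2(P\|Q)=\ln\int(\mathrm dP/\mathrm dQ)^2\dd Q$, taken to be infinite unless $P\ll Q$.

\begin{theorem}\label{thm:main}
Every family satisfies $L_0\le M\le\Gs$. The following upper bounds hold.
\begin{enumerate}
\item[(a)] For every family there is a coupling with
\[
\E[G]\le\min\Bigl\{\frac{C+2M}{3},\,U_0\Bigr\}
\quad\text{and}\quad
\Pr(X^i\ne X^j)\le\frac{2d_{ij}}{1+d_{ij}}\ \text{ for all }i,j.
\]
In particular, $\frac23(C-M)\le C-\Gs\le C-M$.
\item[(b)] Let $Q_1,\dots,Q_n$ be probability measures and $\Delta\ge0$. Suppose each $P^i$ has some $Q_j$ with $D_2(P^i\|Q_j)\le\Delta$ and $D_2(Q_j\|P^i)\le\Delta$. Then
\[
\Gs\le M+n\bigl(2+(\Delta+\tfrac12)e^\Delta\bigr).
\]
\item[(c)] Suppose $P^i$ is the law of $\theta_i+\sigma Z$ on $\R^d$, where the $\theta_i$ are arbitrary, $Z\sim\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite, and $\sigma>0$ is a random scale independent of $Z$. The matrix $\Sigma$ and the law of $\sigma$ are the same for all $i$. Then
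\[
\Gs\le9M-1.
\]
\end{enumerate}
\end{theorem}

For every family, the resulting interval for $\Gs$ lies inside $[L_0,U_0]$. The constant $2/3$ in (a) is optimal (Example~\ref{ex:triangle}), and so is the leading term $\Delta e^\Delta$ in (b) (Example~\ref{ex:subsets}). In (c), a constant $\sigma$ gives Gaussians and an inverse-gamma $\sigma^2$ gives multivariate Student-$t$ laws. We do not claim that $9$ is optimal.

\subsection{Lower Bound with the Density Envelope}

For finite alphabets the inequality $\Gs\ge M$ is due to Makur and Singh \cite{ms1}. We recall why it holds in general. Partition $\mathcal X$ into Borel sets $A_i$ with $p_i=p^*$ on $A_i$. Values in different $A_i$ are distinct, so $G\ge\sum_i\mathbf 1\{X^i\in A_i\}$, and the right side has mean $M$. Also, for each permutation $\rho$,
\[
p^*=p_{\rho(C)}+\sum_{k<C}\Bigl(p_{\rho(k)}-\max_{j>k}p_{\rho(j)}\Bigr)_+ .
\]
Replacing each maximum by a sum and integrating gives $M\ge L_0$.

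\subsection{Upper Bound via Sparsified Poisson Matching}\label{sec:sparse}

\paragraph{Layers.}
For each nonempty $S\subseteq\{1,\dots,C\}$, let $w_S$ be the integral of
\[
\Bigl(\min_{i\in S}p_i(x)-\max_{j\notin S}p_j(x)\Bigr)_+,
\]
where an empty maximum is zero. If $w_S>0$, let $\nu_S$ be the probability measure with density proportional to this function. Its value at $x$ is the length of the set of levels $u>0$ for which $\{i:p_i(x)>u\}=S$. Hence
\begin{equation}\label{eq:layers}
P^i=\sum_{S\ni i}w_S\nu_S,\qquad
\sum_{S\ni i}w_S=1,\qquad
\sum_Sw_S=M,\qquad
\sum_{S\ni i,j}w_S=1-d_{ij}.
\end{equation}

Poisson matching on the layers lets each index take the first layer to arrive that contains it. This is wasteful when there are many light layers, because a layer often arrives after some of its members have been taken. We therefore first replace $w$ by a random vector with the same mean and at most $C$ nonzero entries.

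\begin{algo}[Sparsified Poisson matching]\label{alg}
Start with $V=w$.
\begin{enumerate}
\item While the indicator vectors $\{\mathbf 1_S:V_S>0\}\subset\R^C$ are linearly dependent, choose $z\ne0$, supported where $V>0$, with $\sum_Sz_S\mathbf 1_S=0$. Take the largest $a,b>0$ with $V+az\ge0$ and $V-bz\ge0$. Replace $V$ by $V+az$ with probability $b/(a+b)$, and by $V-bz$ otherwise.
\item For each $S$ with $V_S>0$, independently draw an exponential clock $T_S$ of rate $V_S$ and a point $Y_S\sim\nu_S$.
\item Each index $i$ \emph{selects} the layer $S\ni i$ with the smallest clock and outputs $X^i=Y_S$.
\end{enumerate}
\end{algo}

In step 1, the vector $z$ has entries of both signs, so $a$ and $b$ are finite. Each move preserves the mean and the constraints, and shrinks the support. The final vector therefore satisfies
\begin{equation}\label{eq:V}
\E[V]=w,\qquad\sum_{S\ni i}V_S=1\ \text{ for all }i,\qquad|\{S:V_S>0\}|\le C.
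\end{equation}
Given $V$, index $i$ selects $S\ni i$ with probability $V_S$. By \eqref{eq:layers}, $X^i\sim P^i$. On a finite alphabet at most $C|\mathcal X|$ layers have positive weight, so the algorithm uses polynomially many arithmetic operations.

\begin{lemma}[Selection probability]\label{lem:select}
Given $V$, a layer $S$ with $V_S>0$ is selected by at least one index with probability at most
\[
\frac{1+2|S|V_S+6V_S}{9}.
\]
\end{lemma}

The constant term is affordable because at most $C$ layers remain. Indeed, $G$ is at most the number of selected layers and $\sum_S|S|V_S=C$, so
\begin{equation}\label{eq:twothirds}
\E[G]\le\frac{C+2C+6\,\E\sum_SV_S}{9}=\frac{C+2M}{3}.
\end{equation}
Appendix~\ref{app:a} proves the lemma and the remaining claims of part (a).

\subsection{Upper Bounds via Anchored Poisson Samples}\label{sec:anchors}

For parts (b) and (c), we first build a small random set and then choose all the $X^i$ inside it. We use Artstein's selection theorem \cite{artstein}, a form of Strassen's theorem \cite{strassen}. Let $R$ be a random nonempty finite subset of a Polish space, and let $P$ be a Borel probability measure with $P(A)\le\Pr(R\cap A\ne\emptyset)$ for all Borel $A$. The theorem says that $R$ can be coupled with some $X\sim P$ so that $X\in R$ almost surely. Applying it to each $P^i$, and drawing the $X^i$ conditionally independently given $R$, gives the following.

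\begin{lemma}[Common list]\label{lem:list}
If a random nonempty finite set $R$ satisfies
\begin{equation}\label{eq:void}
\Pr(R\cap A=\emptyset)\le1-P^i(A)\qquad\text{for all $i$ and all Borel $A$},
\end{equation}
then some coupling has $\E[G]\le\E|R|$.
\end{lemma}

A Poisson process of intensity $p^*$ has $M$ points on average. It misses $A$ with probability at most $e^{-P^i(A)}$, which agrees with \eqref{eq:void} to first order. We correct the remaining error by adding samples from a few \emph{anchor} distributions.

\paragraph{Bounded R\'enyi radius.}
The anchors are $Q_1,\dots,Q_n$. Each contributes a Poisson sample, which corrects the higher-order terms, and two further points, which handle sets of probability near one. The Poisson process of intensity $p^*$ need not be enlarged, so the loss is additive. The proof is in Appendix~\ref{app:b}.

\paragraph{Gaussian families.}
Here we use intensity $6p^*$, and choose $O(M)$ of the marginals as anchors so that their envelope covers a third of every $P^i$. If an anchor is near $P^i$, two samples from it handle the sets of very high probability. If all anchors are far from $P^i$ and still cover a third of it, their likelihood ratio must have a heavy tail. Then $p^*$ puts large mass on every set that is likely under $P^i$, and the Poisson process hits such sets. The next lemma supplies the heavy tail.

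\begin{lemma}[Likelihood-ratio tail]\label{lem:hazard}
Let $H\subset\R^d\setminus\{0\}$ be finite and nonempty, and put $r=\min_{h\in H}|h|$. For $Z\sim\mathcal N(0,I_d)$, define
\[
\ell(z)=\max_{h\in H}\bigl(\langle h,z\rangle-|h|^2/2\bigr),\qquad\bar F(s)=\Pr(\ell(Z)>s).
\]
Then $\ln\bar F$ is locally absolutely continuous, and for almost every $s$,
\[
-(\ln\bar F)'(s)\le\frac12+\frac{2+s_+}{r^2}.
\]
\end{lemma}

For large $r$ the tail thus decays no faster than about $e^{-s/2}$, whatever the dimension and the size of $H$. The proof adapts the facet argument of Nazarov \cite{nazarov}. It is given, with part (c), in Appendix~\ref{app:c}.

\section{Coupling Multiple Metropolis--Hastings Chains}\label{sec:mh}

\paragraph{Problem setup.}
Let $x_1,\dots,x_C\in\R^d$ be distinct current states, with chains that have already merged counted once. For a proposal density $k(y\mid x)$ and acceptance probability $\alpha(x,y)$, the next state of chain $i$ has law
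\[
q_i(y)\dd y+r_i\delta_{x_i},\qquad q_i(y)=\alpha(x_i,y)k(y\mid x_i),\qquad r_i=1-\int q_i.
\]
Write $\Gs_\kappa$ and $M_\kappa$ for our two quantities applied to these laws. The atoms are distinct, so
\[
M_\kappa=\sum_ir_i+\int\max_iq_i,\qquad
C-M_\kappa=\int\Bigl(\sum_iq_i-\max_iq_i\Bigr).
\]

\begin{corollary}\label{cor:mh}
For every target and proposal density, the largest expected number of merges in one step lies between $\frac23(C-M_\kappa)$ and $C-M_\kappa$. If the proposals $k(\cdot\mid x_i)$ have the form in Theorem~\ref{thm:main}(c), then also $M_\kappa\le\Gs_\kappa\le10M_\kappa$.
\end{corollary}

The first statement is the informative one when rejections are frequent, and the second when they are rare. The second covers Gaussian and multivariate Student-$t$ random walks, and Langevin proposals with a fixed preconditioner. For such kernels without a rejection step, we can also estimate $\Gs-1$, which matters near full coalescence.

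\begin{corollary}\label{cor:excess}
In the setting of Theorem~\ref{thm:main}(c), let $m=\int\min_ip_i$. Then
\[
\tfrac12(M-m)\le\Gs-1\le9(M-m).
\]
\end{corollary}

Both corollaries are proved in Appendix~\ref{app:cor}.

\section{Examples}\label{sec:examples}

\begin{example}[Equality in part (a)]\label{ex:triangle}
Take the three uniform laws on the two-point subsets of a three-point set, as in \cite{angel}. They have $M=3/2$ and never all agree. A union of $a$ such triples and $b$ point masses, on disjoint alphabets, has $C=3a+b$, $M=\frac32a+b$ and $G\ge2a+b$. Hence $\Gs=(C+2M)/3$.
\end{example}

\begin{example}[Small overlaps]
For $C\ge3$, let $P^i$ be uniform on the edges at vertex $i$ of the complete graph on $C$ vertices. Then $M=C/2$ and $d_{ij}=(C-2)/(C-1)$, so
\[
U_0(U_0-1)=C(C-1)\frac{2C-4}{2C-3}\ge(C-1)(C-2).
\]
Thus $U_0$ guarantees at most one merge, and $(1+\ln C)M$ guarantees none. Part (a) guarantees $C/3$.

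Ordinary Poisson matching does not always achieve two thirds of the optimum. For two uniform laws on sets of equal size whose overlap has mass $\delta$, it merges with probability $\delta/(2-\delta)$, while the optimum is $\delta$.
\end{example}

\begin{example}[Sharpness of part (b)]\label{ex:subsets}
Fix an integer $K\ge2$ and a multiple $N$ of $K$. Let $Q$ be uniform on $\{1,\dots,N\}$. For every subset $A$ of size $N/K$, include the marginal
\[
P^A=(1-1/K)\,\mathrm{Unif}(A)+Q/K.
\]
Part (b) applies with $n=1$ and $\Delta=\ln K$. Appendix~\ref{app:ex} shows that
\[
M\le K,\qquad\liminf_{N\to\infty}\Gs\ge(K-1)\ln K.
\]
So $\Gs-M$ can be $(1-o(1))\Delta e^\Delta$ as $\Delta\to\infty$. The example also shows that part (c) cannot extend to all families.
\end{example}

\begin{example}[Gaussians on a simplex]\label{ex:simplex}
Let $P^i=\mathcal N(e_i,I_C)$, where $e_1,\dots,e_C$ is the standard basis. Part (b) with $Q_1=\mathcal N(0,I_C)$ and $\Delta=1$ gives
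\[
M\le\Gs\le M+6.1.
\]
Appendix~\ref{app:ex} shows that, as $C\to\infty$,
\[
L_0=O(1),\qquad\ln M\sim\sqrt{2\ln C},\qquad U_0=\Theta(C),
\]
and that Poisson matching has $\E[G]/\Gs\to\infty$.
\end{example}

\section{Related Work}

\paragraph{Multi-marginal coupling.}
The closest earlier work is \cite{phan}, whose upper bound rests on the pairwise guarantee of Poisson matching \cite{angel,li}. Makur and Singh \cite{ms1,ms2} study the same objective on finite alphabets and call $M$ the max-Doeblin coefficient. They solve the case $C=3$, give sufficient conditions for $\Gs=M$, and propose bounding the gap between the two quantities as a direction for future work. Their constructions also split densities into layers. Cubitt et al.\ \cite{cubitt} study a worst-case version of the objective in channel simulation. Example~\ref{ex:subsets} is a smoothed form of the classical family of uniform laws on all subsets of a given size.

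\paragraph{Correlated rounding.}
In order fulfillment, Jasin and Sinha \cite{jasin} and Ma \cite{ma} bound the probability that each value is used by a multiple of $p^*$. Their factors are of order $C$ and $1+\ln C$, respectively. Our bounds control only the total $\E[G]$, but their losses do not grow with $C$. Both ingredients of Algorithm~\ref{alg} are standard: mean-preserving moves come from dependent rounding \cite{gandhi}, and exponential clocks from \cite{kt,bns}. Our contribution there is their combination through Lemma~\ref{lem:select}. When all layers have at most two elements, the constant $2/3$ is the familiar one for fractional matchings in graphs \cite{edmonds}.

\paragraph{Markov chain coupling.}
Maximal couplings of two Metropolis--Hastings kernels are constructed in \cite{wang}. In dimension one, Wilson's layered multishift coupler \cite{wilson} sends an interval of Gaussian centers to a number of values linear in its length. Part (c) gives the optimal order for arbitrary finite sets of centers in all dimensions.

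\section{Conclusion}

The mass of the density envelope determines the optimal number of merges within a sharp constant factor for every family. It determines the optimal number of distinct values within an additive constant at bounded R\'enyi radius, and within a universal factor for Gaussian and Student-$t$ location families.

These results concern a single transition, and we make no claim about optimal meeting times. Algorithm~\ref{alg} is efficient on finite alphabets but needs the layer weights in general. Parts (b) and (c) are existence results, and efficient samplers for them remain to be found. The best constant in (c) is also open. We know no Gaussian location family with $\Gs>M$.

\appendix

\section{Proof of Theorem \ref{thm:main}(a)}\label{app:a}

\subsection{Proof of Lemma \ref{lem:select}}

Condition on $V$, and write $s=|S|$ and $v=V_S$. We must bound the selection probability by $(1+(2s+6)v)/9$. If $v=1$, this is at least one, so assume $0<v<1$.

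\paragraph{Reduction to a scalar inequality.}
For $i\in S$, let $\tau_i$ be the smallest clock among the other layers containing $i$. By \eqref{eq:V}, it is exponential with rate $1-v$. Almost surely, $S$ is not selected exactly when $\tau_i<T_S$ for all $i\in S$.

For fixed $t$, the events $\{\tau_i<t\}$ are decreasing in the other clocks. Harris's inequality \cite{harris} states that decreasing events in independent variables are positively correlated. Hence
\[
\Pr(S\text{ is not selected})\ge\int_0^\infty ve^{-vt}\bigl(1-e^{-(1-v)t}\bigr)^s\dd t
=\prod_{k=1}^s\frac{k(1-v)}{k(1-v)+v}=:\pi_s.
\]
The equality is a beta integral after the substitution $z=e^{-(1-v)t}$. It remains to show that
\[
g_s:=\frac{1+(2s+6)v}{9}-(1-\pi_s)\ge0\qquad\text{for all }s\ge1.
\]

\paragraph{The cases $s\le3$.}
Direct expansion gives
\[
g_1=\frac{1-v}{9},\qquad
g_2=\frac{2(1-2v)^2}{9(2-v)},\qquad
g_3=\frac{10(1-v)(1-3v)^2+4(9v^2-8v+2)}{27(2-v)(3-2v)}.
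\]
These are nonnegative, since $9v^2-8v+2$ has negative discriminant.

\paragraph{Induction.}
Let $s\ge3$ and suppose $g_s\ge0$. We have
\[
\pi_s-\pi_{s+1}=\frac{v\pi_s}{1+s(1-v)}\le\frac{v\pi_s}{4-3v}.
\]
If $\pi_s\le\frac29(4-3v)$, this difference is at most $2v/9$, so $g_{s+1}\ge g_s\ge0$. Otherwise $1-\pi_s<(1+6v)/9$. Since $\pi_s\le1-v$, the difference is at most $v/4$. Therefore $1-\pi_{s+1}\le(1+9v)/9$, and again $g_{s+1}\ge0$. \qed

\subsection{The Pairwise Guarantee}

Fix $i\ne j$ and put $W=\sum_{S\ni i,j}V_S$. The layers containing $i$ or $j$ have total rate $2-W$. If the first of them to arrive contains both, then $X^i=X^j$. By \eqref{eq:layers} and \eqref{eq:V}, $\E W=1-d_{ij}$. Convexity of $x/(2-x)$ on $[0,1]$ gives
\[
\Pr(X^i=X^j)\ge\E\frac{W}{2-W}\ge\frac{1-d_{ij}}{1+d_{ij}}.
\]
The bound $U_0$ now follows as in \cite{phan}. At least $\binom G2$ pairs disagree, so by Jensen's inequality
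\[
\tfrac12\E[G](\E[G]-1)\le\sum_{i<j}\frac{2d_{ij}}{1+d_{ij}}.
\]
This says $\E[G]\le U_0$. Together with \eqref{eq:twothirds}, it proves part (a). \qed

\section{Proof of Theorem \ref{thm:main}(b)}\label{app:b}

Put $c=\Delta+\frac12$. Let $R$ be the union of the following independent samples:
\begin{itemize}
\item a Poisson process with intensity $p^*$;
\item for each $j$, a Poisson process with intensity $ce^\Delta Q_j$;
\item for each $j$, two points with law $Q_j$.
\end{itemize}
Then $\E|R|\le M+n(2+ce^\Delta)$, so it suffices to verify \eqref{eq:void}.

Fix $i$, an anchor $Q_j$ for $P^i$, and a Borel set $A$. Write $a=P^i(A)$ and $b=Q_j(A)$. Cauchy--Schwarz and the two divergence bounds give
\[
a^2\le e^\Delta b,\qquad(1-b)^2\le e^\Delta(1-a).
\]
Since $\int_Ap^*\ge a$, it follows that
\begin{equation}\label{eq:voidb}
\Pr(R\cap A=\emptyset)\le e^{-a-ce^\Delta b}(1-b)^2\le e^{-a-ca^2}\min\{1,e^\Delta(1-a)\}.
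\end{equation}

Let $a_0=1-e^{-\Delta}$. For $0\le x\le a_0$,
\begin{equation}\label{eq:series}
-\ln(1-x)=x+\frac{x^2}2+x^2\sum_{k\ge1}\frac{x^k}{k+2}
\le x+x^2\Bigl(\frac12-\ln(1-x)\Bigr)\le x+cx^2.
\end{equation}
If $a\le a_0$, then \eqref{eq:series} gives $e^{-a-ca^2}\le1-a$. If $a>a_0$, then \eqref{eq:series} at $x=a_0$ gives $a+ca^2\ge\Delta$. In both cases the right side of \eqref{eq:voidb} is at most $1-a$. Lemma~\ref{lem:list} completes the proof. \qed

\section{Proof of Theorem \ref{thm:main}(c)}\label{app:c}

\subsection{Proof of Lemma \ref{lem:hazard}}

Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail. For $h\in H$, put
\[
e_h=\frac h{|h|},\qquad a_h(s)=\frac{|h|}2+\frac s{|h|},\qquad
F_h(s)=\{w\in h^\perp:\ell(w+a_h(s)e_h)\le s\}.
\]
Let $\gamma_h(s)$ be the standard Gaussian measure of $F_h(s)$ in $h^\perp$. The maximizer in $\ell(Z)$ is almost surely unique. The vector $h$ is a maximizer with value $s$ exactly when $Z=w+a_h(s)e_h$ for some $w\in F_h(s)$. Thus $\ell(Z)$ has density
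\[
f(s)=\sum_{h\in H}\frac{\varphi(a_h(s))}{|h|}\gamma_h(s).
\]
Since $\bar F>0$ everywhere, $\ln\bar F$ is locally absolutely continuous, with derivative $-f/\bar F$ almost everywhere.

Fix $s$ and consider the prisms
\[
B_h=\{w+\xi e_h:w\in F_h(s),\ \xi>a_h(s)\}\subseteq\{\ell>s\}.
\]
The convex set $\{\ell\le s\}$ lies in the half-space $\{\langle\cdot,e_h\rangle\le a_h(s)\}$. Its unique nearest point to $z=w+\xi e_h\in B_h$ is therefore $w+a_h(s)e_h$. So $z$ determines both $e_h$ and $a_h(s)$. Distinct $h,h'$ can share these two values only when $s=|h||h'|/2$. Outside finitely many $s$ the prisms are therefore disjoint, and
\[
\bar F(s)\ge\sum_{h\in H}\bar\Phi(a_h(s))\gamma_h(s).
\]

The function $\varphi(a)/\bar\Phi(a)$ is increasing, and is at most $a+1/a$ for $a>0$. Apply this at $|h|/2+s_+/|h|$, which is at least both $a_h(s)$ and $|h|/2$. We obtain
\[
\frac{f(s)}{\bar F(s)}\le\max_{h\in H}\frac{\varphi(a_h(s))}{|h|\,\bar\Phi(a_h(s))}
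\le\frac12+\frac{2+s_+}{r^2}.
\]
This proves the lemma. \qed

\subsection{The Gaussian Case}

Assume first that $\sigma$ is constant. An invertible linear map changes neither $\Gs$ nor $M$, so we may take $P^i=\mathcal N(\theta_i,I_d)$.

\paragraph{Choice of anchors.}
For an index set $J$, write $p_J^*=\max_{j\in J}p_j$. Start with $J=\{1\}$. As long as some $i$ has $\int(p_i-p_J^*)_+>2/3$, add the smallest such $i$ to $J$. Each addition raises $\int p_J^*$ by more than $2/3$. At termination,
\begin{equation}\label{eq:net}
1+\tfrac23(|J|-1)\le M,\qquad\int\min\{p_i,p_J^*\}\ge\tfrac13\quad\text{for all }i.
\end{equation}
Let $R$ consist of a Poisson process of intensity $6p^*$ and two points from each $P^j$, $j\in J$, all independent. Then
\[
\E|R|\le6M+2|J|\le9M-1.
\]
We verify \eqref{eq:void}.

\paragraph{Reduction to a mass estimate.}
Fix $i$ and $A$, and translate so that $\theta_i=0$. Put
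\[
\varepsilon=1-P^i(A),\qquad r=\min_{j\in J}|\theta_j|,\qquad I=\int_Ap^*.
\]
Since $D_2(P^j\|P^i)=|\theta_j|^2$, the nearest anchor satisfies $P^j(A^c)^2\le e^{r^2}\varepsilon$. Therefore
\[
\Pr(R\cap A=\emptyset)\le e^{-6I}\min\{1,e^{r^2}\varepsilon\}.
\]
This settles the case $\varepsilon=0$. Otherwise, let $t=\min\{\ln(1/\varepsilon),r^2\}$. The right side equals $e^{t-6I}\varepsilon$, so it suffices to prove
\begin{equation}\label{eq:goal}
6I\ge t.
\end{equation}
If $t\le4$, then $I\ge1-\varepsilon\ge1-e^{-t}$. Concavity gives $6(1-e^{-t})\ge t$ on $[0,4]$, and \eqref{eq:goal} follows.

\paragraph{Distant anchors.}
Suppose $t>4$, and put $u=t-4$. Apply Lemma~\ref{lem:hazard} to $H=\{\theta_j:j\in J\}$, for which $e^\ell=p_J^*/p_i$. We have $r^2\ge t$ and $\frac12+\frac2t=1-\frac u{2t}$. Integrating the inequality of the lemma yields
\begin{align}
e^s\bar F(s)&\le\bar F(0)\,e^{us/(2t)}&&(s\le0),\label{eq:left}\\
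e^s\bar F(s)&\ge\bar F(0)\,e^{s(u-s)/(2t)}&&(s\ge0).\label{eq:right}
\end{align}
By \eqref{eq:net} and \eqref{eq:left},
\[
\frac13\le\E\min\{1,e^{\ell(Z)}\}=\int_{-\infty}^0e^s\bar F(s)\dd s\le\frac{2t}{u}\bar F(0).
\]
Thus $\bar F(0)\ge u/(6t)$.

Next, $p^*/p_i\ge\max\{1,e^\ell\}$. Truncate this function at $e^u$. Removing $A^c$ then costs at most $\varepsilon e^u\le e^{-4}$, so
\[
I\ge\E\min\bigl\{e^u,\max\{1,e^{\ell(Z)}\}\bigr\}-e^{-4}
=1-e^{-4}+\int_0^ue^s\bar F(s)\dd s.
\]
By \eqref{eq:right} and $e^x\ge1+x$, the last integral is at least $\bar F(0)\bigl(u+u^3/(12t)\bigr)$. With $y=u^2/t=t-8+16/t$, this gives
\[
6I\ge6(1-e^{-4})+y+\frac{y^2}{12}.
\]
Using $(y-2)^2\ge0$ and then $t+64/t\ge16$, we find
\[
y+\frac{y^2}{12}\ge\frac{4y-1}{3}=t+\frac13\Bigl(t+\frac{64}t\Bigr)-11\ge t-\frac{17}3.
\]
Finally, $6(1-e^{-4})>17/3$ because $e^4>18$. This proves \eqref{eq:goal}, and Lemma~\ref{lem:list} gives the Gaussian case.

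\subsection{Scale Mixtures}

Draw $\sigma$, and then draw $R$ as above for the Gaussian family with that scale. The greedy rule for $J$ is measurable in $\sigma$. Condition \eqref{eq:void} holds given $\sigma$, so it holds for the mixtures after averaging.

Let $M_\sigma$ be the envelope mass at scale $\sigma$. At each point $x$, the largest Gaussian density belongs to the center nearest to $x$ in the metric defined by $\Sigma^{-1}$. That center does not depend on $\sigma$. The maximum over $i$ therefore commutes with averaging over $\sigma$, and $\E M_\sigma=M$. Hence $\E|R|\le9M-1$, and Lemma~\ref{lem:list} applies. \qed

\section{Proofs of the Corollaries}\label{app:cor}

\begin{proof}[Proof of Corollary \ref{cor:mh}]
The first statement is Theorem~\ref{thm:main}(a). For the second, let $p_i=k(\cdot\mid x_i)$, and let $M$ be the envelope mass of these proposals. Since $\max_ip_i\le\max_iq_i+\sum_i(p_i-q_i)$, we have $M\le M_\kappa$.

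Couple the proposals by part (c), then perform each acceptance test with a fresh uniform variable. The number of distinct next states is at most the number of distinct proposals plus the number of rejections. Thus $\Gs_\kappa\le9M+\sum_ir_i\le10M_\kappa$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:excess}]
In any coupling, all variables agree with probability at most $m$. So $\Gs-1$ is at least $1-m$. It is also at least $M-1$, and averaging the two gives the lower bound.

For the upper bound, draw $(Y,U)$ uniformly from the region under $p^*$, as in one round of the scheme of \cite{kt}. Set $X^i=Y$ if $U<p_i(Y)$. The other indices take their values from an independent copy of the coupling in part (c). The law of $X^i$ is $P^i/M+(1-1/M)P^i=P^i$. All indices take $Y$ with probability $m/M$, so $\E[G]\le1+(1-m/M)\,9M$.
\end{proof}

\section{Details for the Examples}\label{app:ex}

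\subsection{Example \ref{ex:subsets}}

Each density $\mathrm dP^A/\mathrm dQ$ takes values in $[1/K,K]$. Hence $M\le K$, and both divergences are at most $\ln K$.

Fix a coupling and let $R$ be its set of values. For each $A$,
\[
\Pr(R\cap A=\emptyset)\le P^A(A^c)\le1/K.
\]
Let $\psi_N(g)$ be the probability that a uniformly random subset of size $N/K$ misses a fixed set of size $g$, with $\psi_N(g)=0$ for $g>N$. Averaging over $A$ gives $\E\psi_N(G)\le1/K$.

We have $0\le\psi_N(g)\le(1-1/K)^g$, and $\psi_N(g)\to(1-1/K)^g$ for each $g$. The convergence is therefore uniform in $g$. By Jensen's inequality,
\[
(1-1/K)^{\E[G]}\le\E(1-1/K)^G\le1/K+o(1),
\]
uniformly over couplings. Since $-\ln(1-1/K)\le1/(K-1)$, we conclude that $\liminf_N\Gs\ge(K-1)\ln K$.

\subsection{Example \ref{ex:simplex}}

Let $Q=\mathcal N(0,I_C)$. The likelihood ratios $\xi_i(y)=e^{y_i-1/2}$ are i.i.d.\ under $Q$. We write $\xi$ for a generic copy.

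\paragraph{The three bounds.}
We have $M=\E\max_i\xi_i$. Jensen's inequality and the standard estimate for the mean of a Gaussian maximum give $\ln M\ge(1-o(1))\sqrt{2\ln C}$. Conversely, for $q\ge1$,
\[
M\le(C\,\E\xi^q)^{1/q}=C^{1/q}e^{(q-1)/2}.
\]
Taking $q=\sqrt{2\ln C}$ shows that $\ln M\sim\sqrt{2\ln C}$.

All $d_{ij}$ with $i\ne j$ equal the same positive constant, so $U_0=\Theta(C)$. Finally, use $(a-b)_+\le a^3/b^2$ and the convexity of $x^{-2}$ to get
\[
L_0=1+\sum_{k=1}^{C-1}\E(\xi_{k+1}-\xi_1-\dots-\xi_k)_+
\le1+\E[\xi^3]\,\E[\xi^{-2}]\sum_{k\ge1}k^{-2}=O(1).
\]

\paragraph{Poisson matching.}
By the mapping theorem \cite{lp}, the law of this coupling does not depend on the proposal measure, so we use $Q$. Let $(T_k,Y_k)$ be a Poisson process of intensity $\mathrm dt\otimes Q$. Index $i$ selects the point attaining $\tau_i=\min_kT_k/\xi_i(Y_k)$.

An added point $(t,y)$ is selected by some index exactly when $t<\max_i\tau_i\xi_i(y)$, apart from ties. Distinct points almost surely have distinct marks. The Mecke formula \cite{lp} therefore gives
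\[
\E[G]=\E\max_i\tau_i\xi_i,
\]
where the $\xi_i$ are now independent of the process.

Condition on the arrival times $T=(T_k)$. The $\tau_i$ are then i.i.d., with a law that does not depend on $C$. Fix $K>0$. Almost surely,
\[
\beta:=\Pr(\tau_1>2K\mid T)=\prod_k\Pr\bigl(\xi<T_k/(2K)\mid T\bigr)>0.
\]
Indeed, each factor is positive, and $\sum_k\Pr(\xi\ge T_k/(2K)\mid T)$ has mean $2K$.

The lognormal tail satisfies $\Pr(\xi>x/2)/\Pr(\xi>x)\to\infty$ as $x\to\infty$. So there is a finite $x_0$, depending only on $\beta$, such that
\[
\Pr(\tau_1\xi_1>Kx\mid T)\ge\beta\Pr(\xi>x/2)\ge\Pr(\xi>x)\qquad(x\ge x_0).
\]
By conditional independence, the same comparison holds for the maxima over $i$. Integrating it gives
\[
\E\bigl[\max_i\tau_i\xi_i\mid T\bigr]\ge K(M-x_0).
\]
Since $M\to\infty$, Fatou's lemma yields $\liminf_C\E[G]/M\ge K$. As $K$ was arbitrary and $\Gs\le M+6.1$, we have $\E[G]/\Gs\to\infty$. \qed

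\end{document}
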